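# On the Sample Size at Which Stochastic Dynamic Programming Overtakes Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inventory is sold at random prices, sample-based stochastic dynamic programming (SDP) can earn less out of sample than model predictive control (MPC). We ask how many samples SDP needs to catch up when the effective horizon $H=1/(1-\beta)$ is long. For general storage costs and price distributions, we show that the comparison reduces to two quantities: the storage cost caused by a single high sample, and a constant measuring the bias of MPC. This yields sharp thresholds with explicit constants. MPC wins at every sample size from two up to the threshold, and SDP wins beyond it. With quadratic storage cost the threshold has order $\log\log H$ for Gaussian tails, $\log H$ for exponential tails, and $H^{2/\alpha}$ for Pareto tails of index $\alpha\neq2$. For lognormal and other long-tailed prices, the loss of SDP is initially proportional to the sample size, so additional data make it worse.

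**Key words:** sample average approximation, stochastic dynamic programming, model predictive control, regret, mean excess function.

## 1. Introduction

A decision maker with $N$ samples of a random price can solve the dynamic program for their empirical distribution (SDP), or can plan as though every future price will equal their average (MPC). The first method is consistent, while the second generally retains a bias. For a fixed problem SDP should therefore win eventually, but this says little about which method to use with the data at hand.

Keehan, Philpott, and Anderson (2025), henceforth KPA, compare the methods for a merchant who sells inventory and pays a convex storage cost. For exponential prices, quadratic cost, and fixed $N\ge2$, their Proposition 4 states that the expected profit of SDP is unbounded below as the discount factor $\beta$ tends to $1$, whereas that of MPC is bounded. In their simulations at $\beta=0.99$, MPC is ahead for $N\le10$ under exponential prices and for $N\le50$ under lognormal prices. They suggest that the proposition extends to the lognormal case. Their analysis does not locate the sample size at which the ranking changes, so we ask:

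<p align="center"><i>How many samples does SDP need to overtake MPC?</i></p>

We first express the regret of both policies exactly as an integral over price levels. We then let $N\to\infty$ and $\beta\to1$, with no restriction on their relative speeds, and show that the advantage of MPC is
$$(1+o(1))\Lambda(N,\beta)-\Delta+o(1).$$
Here $\Lambda$ is the storage cost generated by samples acting one at a time, and $\Delta$ is the limiting regret of MPC. For quadratic cost and a smooth tail that is neither too light nor too heavy, the ranking changes at
$$N\sim\frac1\Delta\int_0^\infty\frac{F(u)\,\mathbb E(p-u)_+}{1-\beta F(u)}\,du,$$
where $F$ is the distribution function of the price $p$. Among tails of the form $\exp(-u^s)$, this quantity diverges exactly when $s\le2$.

The closest threshold result is due to Russo, Zeevi, and Zhang (2021). They study discounted stopping without storage costs in a known location family, and find the sample size at which a plug-in rule has vanishing relative regret. Heavier tails require fewer samples in their setting, and more in ours. Goldenshluger and Zeevi (2022) treat nonparametric stopping using ranks. For general control problems, Shapiro and Cheng (2021) and Chen, Isik, and Milz (2026) prove central limit theorems for in-sample values, and Wang, Blanchet, and Glynn (2026) obtain minimax rates for policy regret. Those limits are taken at a fixed discount factor. Our question requires the leading constant of the regret, uniformly in the discount factor and for unbounded noise.

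Section 2 describes the model and derives the regret formula. Section 3 characterises when MPC has an unbounded advantage at a fixed sample size, and confirms the suggestion of KPA about lognormal prices. Section 4 gives the joint expansion and the thresholds, and Section 5 discusses their scope. The appendices contain the proofs.

## 2. Revenue Optimization and Regret

Starting from inventory $x^1>0$, the merchant observes the price $p^t$ and then chooses $x^{t+1}\in[0,x^t]$, so as to maximize
$$\mathbb E\sum_{t=1}^\infty\beta^{t-1}\bigl(p^t(x^t-x^{t+1})-C(x^{t+1})\bigr).\tag{ROSP}$$
Throughout we use the assumptions of KPA, with the normalisation $C(0)=0$.

**Assumption 1.** The cost $C$ is increasing, strictly convex, and continuously differentiable, with derivative $c$. The prices are independent and have a common atomless distribution on $\mathbb R_+$ with finite mean $\mu$.

Write $S=1-F$, $\delta=1-\beta$, and $H=1/\delta$. For a price level $u$, put
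$$Y_u=(p-u)_+,\qquad m(u)=\mathbb EY_u,\qquad \bar m(u)=\frac{m(u)}{S(u)},\qquad \phi(u)=\beta m(u)-\delta u.$$
Thus $\bar m$ is the mean excess function. Let $I(z)$ maximize $zy-C(y)$ over $y\in[0,x^1]$, and define
$$G(z)=C(I(z)),\qquad C^*(z)=zI(z)-G(z).$$
The functions $I$, $G$, and $C^*$ are continuous and nondecreasing, and they vanish for $z\le c(0)$.

A *target policy* is a nonincreasing function $y:\mathbb R_+\to[0,x^1]$, applied through $x^{t+1}=\min\{x^t,y(p^t)\}$. Let $p_1,\dots,p_N$ be independent samples from $F$, independent of future prices. Denote their average by $\mu_N$, and set $m_N(u)=\frac1N\sum_i(p_i-u)_+$. By Proposition 2 of KPA, the SDP and MPC policies are the target policies
$$y_{\rm S}(u)=I\bigl(\beta m_N(u)-\delta u\bigr),\qquad y_{\rm M}(u)=I\bigl(\beta(\mu_N-u)_+-\delta u\bigr).$$
Jensen's inequality gives $y_{\rm M}\le y_{\rm S}$.

For $\beta\in(0,1]$ define the measure
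$$W_\beta(du)=\frac{dF(u)}{(1-\beta F(u))^2},\qquad\text{so that}\qquad W_\beta([0,u])=\frac{F(u)}{1-\beta F(u)}.$$
It is the discounted occupation measure of the highest price seen so far, and its total mass is $H$.

**Theorem 1.** *For $\beta\in(0,1)$, the objective value of a target policy $y$ is*
$$\mu x^1+\int\bigl[\phi(u)y(u)-C(y(u))\bigr]\,W_\beta(du).$$
*The target $I(\phi(u))$ is optimal among all nonanticipative policies. Hence the regret of $y$ is $\int\rho_u(y(u))\,W_\beta(du)$, where*
$$\rho_u(y)=C(y)-\phi(u)y+C^*(\phi(u))\ge0.$$

The proof uses the classical device of allowing past offers to be recalled (Chow and Robbins 1961). Bank and El Karoui (2004) give a general theory of running maxima in problems of this kind. What matters here is that $W_\beta$ does not depend on the policy, so expectations over the samples can be taken one price level at a time.

Let $V_{\rm S},V_{\rm M}$ be the expected out-of-sample profits of the two methods, and let $R_{\rm S},R_{\rm M}$ be their expected regrets. The *advantage of MPC* is
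$$D(N,\beta)=V_{\rm M}-V_{\rm S}=R_{\rm S}-R_{\rm M}.$$

**Corollary 1.** *If $C(x)=x^2/2$, then $R_{\rm S}\le K(\beta)/N$ for every $N$ and $\beta\in(0,1)$, where*
$$K(\beta)=\frac12\int\mathbb EY_u^2\,W_\beta(du)=\int_0^\infty\frac{F(u)m(u)}{1-\beta F(u)}\,du.\tag{1}$$

## 3. Performance at a Fixed Sample Size

If just one sample exceeds $u$, and it does so by an amount $Y$, then the SDP target has storage cost $G(\beta Y/N-\delta u)$. This motivates the following definition.

**Definition 1.** The *outlier cost* is
$$\Lambda(N,\beta)=\int g(u)\,W_\beta(du),\qquad g(u)=N\,\mathbb E\,G(\beta Y_u/N-\delta u).$$

By monotone convergence, $\Lambda(N,\beta)$ increases to $\Lambda(N,1)\in[0,\infty]$ as $\beta\uparrow1$. We also need a one-sided condition on the tail.

**Definition 2.** For $a\ge1$, condition $\mathrm T(a)$ holds if there are $k>a$ and $u_0>0$ with $S(u_0)>0$ such that $S(3u/2)\le(2/3)^kS(u)$ for all $u\ge u_0$.

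Bounded, truncated normal, gamma, Weibull, and lognormal distributions satisfy $\mathrm T(a)$ for every $a$. The Pareto$(\alpha)$ distribution, with $S(u)=u^{-\alpha}$ for $u\ge1$, satisfies it when $\alpha>a$.

**Theorem 2.** *Let $\mathrm T(1)$ hold and fix $N\ge2$. As $\beta\to1$,*
$$V_{\rm S}=-\Lambda(N,\beta)+O(1).$$
*If $\Lambda(N,1)=\infty$, then $D(N,\beta)\to\infty$. Otherwise $D(N,\beta)$ is bounded, and this is always the case for bounded prices.*

Whether $\Lambda(N,1)$ is finite depends only on the far right tail of the price distribution. Skewness is therefore neither necessary nor sufficient for an unbounded advantage. For costs that behave like a power near zero, the test can be stated using quantiles. Put $q_0=0$, and choose $q_j$ with $S(q_j)=2^{-j}$ for $j\ge1$.

**Proposition 1.** *Suppose that $c(x)\sim\gamma x^{a-1}$ as $x\downarrow0$, where $a>1$ and $\gamma>0$, and put $r=a/(a-1)$. For every $N$, the quantities*
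$$\Lambda(N,1),\qquad\int\mathbb EY_u^r\,W_1(du),\qquad\sum_{j\ge0}(q_{j+1}-q_j)^r$$
*are either all finite or all infinite.*

For $S(u)=\exp(-u^s)$ the spacings have order $j^{1/s-1}$, so the advantage of MPC diverges exactly when $s\le a$. With quadratic cost the Gaussian exponent is critical, and it lies on the divergent side.

Recall that a distribution with unbounded support is *long tailed* if $S(u+z)/S(u)\to1$ as $u\to\infty$ for every $z$.

**Proposition 2.** *Let $\mathrm T(1)$ hold, suppose that prices are long tailed, and fix $N\ge2$. As $\beta\to1$,*
$$V_{\rm S}\sim-N\,C(x^1)\log H.$$
*If prices are lognormal, then $V_{\rm M}$ is bounded.*

This establishes the lognormal analogue of Proposition 4 of KPA, for every storage cost. It also shows that, on any fixed range of sample sizes, each additional sample lowers the profit of SDP once $\beta$ is close enough to $1$. Nonmonotonicity in the sample size is known in static pricing and newsvendor problems (Babaioff et al. 2018, Besbes and Mouchtaki 2023). Here the loss from one extra sample is unbounded as $\beta\to1$.

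## 4. The Break-Even Sample Size

As $N\to\infty$ and $\beta\to1$, the MPC target tends to $y_\infty(u)=I((\mu-u)_+)$. Its undiscounted regret is
$$\Delta=\int\bigl[C(y_\infty(u))-m(u)y_\infty(u)+C^*(m(u))\bigr]\,W_1(du).$$
For $u>\mu$ the integrand is $C^*(m(u))$, so $\Delta>0$ whenever $c(0)=0$. If $C(x)=x^2/2$ and $x^1\ge\mu$, then
$$\Delta=\frac12\int\left(\frac{m(u)-(\mu-u)_+}{S(u)}\right)^2dF(u).\tag{2}$$

**Theorem 3.** *Suppose that for some $a\ge2$ condition $\mathrm T(a)$ holds and $\inf_{0<x\le x^1}C(x)/x^a>0$. Then $\Delta<\infty$, and along every sequence with $N\to\infty$ and $\beta\to1$,*
$$R_{\rm S}=(1+o(1))\Lambda(N,\beta)+o(1),\qquad R_{\rm M}=\Delta+o\bigl(1+\Lambda(N,\beta)\bigr).$$
*In particular, if $\Lambda(N,\beta)\to\theta\in[0,\infty]$, then $D(N,\beta)\to\theta-\Delta$.*

The proof attributes the leading term of $R_{\rm S}$ to prices lying between the two largest samples, which gives the following consequence.

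**Corollary 2.** *Under the conditions of Theorem 3, modify SDP by selling all inventory as soon as the price reaches the second-largest sample. The expected regret of this policy tends to zero along every sequence with $N\to\infty$ and $\beta\to1$.*

The modification resembles the guarded empirical reserve used in static pricing (see Huang, Mansour, and Roughgarden 2018).

**Definition 3.** A function $N^\star(\beta)$ tending to infinity as $\beta\to1$ is a *break-even sample size* if, for every $\varepsilon>0$ and all $\beta$ sufficiently close to $1$,
$$D(N,\beta)>0\ \text{ for all }2\le N\le(1-\varepsilon)N^\star(\beta),\qquad D(N,\beta)<0\ \text{ for all }N\ge(1+\varepsilon)N^\star(\beta).$$

Such a function is unique up to asymptotic equivalence. We exclude $N=1$ because the two policies then coincide.

### 4.1. Vanishing Marginal Storage Cost

We evaluate the outlier cost under the von Mises condition of extreme value theory (de Haan and Ferreira 2006, Chapter 1).

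**Assumption 2.** For large $u$ the price has a positive density $f$, the function $b=S/f$ is continuously differentiable, and $b'(u)\to\xi\ge0$ as $u\to\infty$.

**Theorem 4.** *Suppose that $c(x)\sim\gamma x^{a-1}$ as $x\downarrow0$, where $a\ge2$ and $\gamma>0$, and that Assumption 2 holds with $\xi<1/a$. Put $r=a/(a-1)$ and extend (1) by*
$$K(\beta)=\frac{\gamma^{1-r}}a\int\mathbb EY_u^r\,W_\beta(du).$$

*(i) If $K(1)=\infty$, then $N^\star(\beta)=(K(\beta)/\Delta)^{a-1}$ is a break-even sample size.*

*(ii) If $K(1)<\infty$, then there are $N_0$ and $\beta_0<1$ such that $D(N,\beta)<0$ for all $N\ge N_0$ and $\beta\in[\beta_0,1)$.*

For quadratic cost, case (i) occurs exactly when $\int_0^\infty\bar m(u)\,du=\infty$. The bound in Corollary 1 is then asymptotically exact at the threshold.

**Corollary 3.** *Let $C(x)=x^2/2$, and define $Q$ by $S(Q)=1/H$. The following are break-even sample sizes.*

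| Price distribution | $N^\star(\beta)$ |
|---|---|
| Standard half-normal | $\dfrac{\log\log H}{2\Delta}$ |
| Weibull, $S(u)=\exp(-u^s)$, $0<s<2$ | $\dfrac{(\log H)^{2/s-1}}{s(2-s)\Delta}$ |
| Lognormal, $\operatorname{Var}(\log p)=\sigma^2$ | $\dfrac{\sigma^2Q^2}{2\Delta\log Q}$ |
| Pareto$(\alpha)$, $\alpha>2$ | $\dfrac{\pi H^{2/\alpha}}{\alpha(\alpha-1)\sin(2\pi/\alpha)\,\Delta}$ |

**Example 1.** Take the setting of Proposition 4 of KPA, with Exponential$(1)$ prices, $x^1=1$, and $C(x)=x^2/2$. Equations (1) and (2) give $K(\beta)=(\log H-\beta)/\beta^2$ and $\Delta=e-5/2$. Thus
$$N^\star(\beta)\sim\frac{\log H}{e-5/2}\approx4.58\log H.$$

### 4.2. Positive Marginal Storage Cost

If $c(0)>0$, a lone sample affects the SDP target only when it exceeds the current price by more than $Nc(0)$. This changes the order of the threshold.

**Proposition 3.** *Suppose that $c(0)>0$ and $\Delta>0$. The following are break-even sample sizes.*

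*(i) For Exponential$(1)$ prices, $N^\star(\beta)=(\log\log H)/c(0)$.*

*(ii) For Pareto$(\alpha)$ prices with $\alpha>2$, $N^\star(\beta)=(JH/\Delta)^{1/(\alpha-1)}$, where $J=\alpha\int_0^\infty G(z)z^{-\alpha-1}dz$.*

In both cases $c(0)<m(\mu)$ is sufficient for $\Delta>0$.

### 4.3. Prices With Infinite Variance

For quadratic cost and Pareto prices with $\alpha<2$, both $K(\beta)$ and $\Delta$ are infinite. A sharp threshold still exists, and it grows faster than the horizon.

**Theorem 5.** *Let $C(x)=x^2/2$ and $x^1=1$, and let prices be Pareto$(\alpha)$ with $1<\alpha<2$. Then*
$$N^\star(\beta)=\bigl((2-\alpha)B_\alpha\bigr)^{-1/(\alpha-1)}H^{2/\alpha}$$
*is a break-even sample size, where*
$$B_\alpha=\frac\alpha2\int_0^\infty\Bigl(\frac{t^{1-\alpha}}{\alpha-1}-t\Bigr)_+^2\frac{t^{\alpha-1}}{(1+t^\alpha)^2}\,dt.$$

## 5. Discussion

Under the conditions of Theorem 3, the choice between the two methods is a choice between the bias $\Delta$ and the cost of waiting for one high sample to recur. The latter depends jointly on the far tail of the price and on the cost of storing the last few units. Under exponential prices, for instance, a positive marginal cost at zero reduces the threshold from order $\log H$ to order $\log\log H$.

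The thresholds are asymptotic, and convergence can be slow. In Example 1 at $\beta=0.99$ we have $K(\beta)/\Delta\approx17$, whereas KPA report MPC ahead for $N\le10$. Our results do not determine the sign of the bounded differences that KPA observe for triangular prices. For tails violating Assumption 2, Theorem 3 still applies under its own conditions, but we do not claim that a sharp threshold exists. We have also not treated the boundary case $\alpha=2$, or policies that are recomputed as new prices arrive.

## Appendix A. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $M^t=\max\{p^1,\dots,p^t\}$. For any feasible inventory path,
$$\sum_t\beta^{t-1}p^t(x^t-x^{t+1})\le\sum_t\beta^{t-1}M^t(x^t-x^{t+1})=M^1x^1+\sum_t\beta^{t-1}(\beta M^{t+1}-M^t)x^{t+1}.$$
The series converge absolutely in expectation because $\mathbb EM^t\le t\mu$. Since $M^{t+1}=M^t+(p^{t+1}-M^t)_+$, the conditional mean of $\beta M^{t+1}-M^t$ at stage $t$ is $\phi(M^t)$. The objective value of a nonanticipative policy is therefore at most
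$$\mu x^1+\sum_t\beta^{t-1}\mathbb E\bigl[\phi(M^t)x^{t+1}-C(x^{t+1})\bigr].\tag{3}$$

A target policy has $x^{t+1}=y(M^t)$ and sells only when $p^t=M^t$, so its value equals (3). As $\sum_t\beta^{t-1}F(u)^t=W_\beta([0,u])$, the stated formula follows. Finally, $I(\phi(u))$ is nonincreasing in $u$ and maximizes every term of (3). ∎

*Proof of Corollary 1.* For quadratic cost, $(C^*)'=I$ is $1$-Lipschitz, so
$$\rho_u(I(z))=C^*(\phi)-C^*(z)-I(z)(\phi-z)\le\tfrac12(z-\phi)^2.\tag{4}$$
Taking $z=\beta m_N(u)-\delta u$ gives $\mathbb E\rho_u(y_{\rm S})\le\mathbb EY_u^2/(2N)$. The second expression in (1) follows from $\frac12\mathbb EY_u^2=\int_u^\infty m(v)\,dv$ and Tonelli's theorem. ∎

We record some facts for the remaining appendices. There $W=W_\beta$, and $n_u$ is the number of samples exceeding $u$. The letter $\kappa$ denotes a positive constant that may change between occurrences but does not depend on $N$, $\beta$, or $u$. We repeatedly use
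$$1-\beta F=\delta+\beta S\ge\max\{\delta,S\}.$$
Under $\mathrm T(a)$, iteration gives
$$S(\lambda u)\le\kappa\lambda^{-k}S(u)\qquad(\lambda\ge1,\ u\ge u_0).\tag{5}$$
After lowering $k$ slightly, keeping $k>a$, we may also assume that $\mathbb Ep^k<\infty$.

Since $\rho_u$ is convex and nonnegative and $0\le y_{\rm M}\le y_{\rm S}$, we have $\rho_u(y_{\rm M})\le\rho_u(0)+\rho_u(y_{\rm S})$. Also $y_{\rm M}(u)=0$ when $\mu_N\le u$, and $\rho_u(0)=C^*(\phi(u))$. Hence
$$\rho_u(y_{\rm S})-\rho_u(y_{\rm M})\ge\rho_u(y_{\rm S})\mathbf 1\{\mu_N\le u\}-C^*(\phi(u)).\tag{6}$$

## Appendix B. Proof of Theorem 2

Here the constants in $O(\cdot)$ may depend on $N$. We have $\mathbb Ey_{\rm M}\le\mathbb Ey_{\rm S}\le x^1NS(u)$, and
$$u+\bar m(u)=\mathbb E[p\mid p>u]\le(\mathbb Ep^k/S(u))^{1/k}.$$
Consequently
$$\int|\phi|\,\mathbb Ey_{\rm S}\,dW\le x^1N\int(m+\delta u)S\,dW\le x^1N\int(\bar m+u)\,dF<\infty.$$
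By Theorem 1,
$$V_{\rm S}=-\int\mathbb EC(y_{\rm S})\,dW+O(1),\qquad V_{\rm M}=-\int\mathbb EC(y_{\rm M})\,dW+O(1).\tag{7}$$
Splitting according to $n_u$ gives $\mathbb EC(y_{\rm S})=F^{N-1}g+O(S^2)=g+O(S^2)$, since $g=O(S)$. As $\int S^2dW\le1$, we obtain $V_{\rm S}=-\Lambda+O(1)$.

If $\Lambda(N,1)<\infty$, then both integrals in (7) are bounded, and so is $D$. For prices bounded by $\bar p$, the inequality $G(z)\le x^1z_+$ gives
$$\Lambda(N,1)\le x^1\int m\,dW_1=x^1\int_{\{S>0\}}F(v)\,dv\le x^1\bar p.$$

Now let $\Lambda(N,1)=\infty$, so the support is unbounded. By (7) and Fatou's lemma, it suffices to show that $\int\mathbb E[C(y_{\rm S})-C(y_{\rm M})]\,dW_1=\infty$ when the targets are evaluated at $\beta=1$.

Take $u\ge\max\{u_0,8N\mu,6Nc(x^1)\}$. Consider the $N$ disjoint events on which $p_i\in(u,7u/4]$ and the other samples sum to at most $u/4$. The latter condition has probability at least $1/2$ by Markov's inequality. On each event $\mu_N\le u$, so
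$$\mathbb E[C(y_{\rm S})-C(y_{\rm M})]\ge\tfrac N2\,\mathbb E\bigl[G(Y_u/N);\,p\le7u/4\bigr].$$
On $\{p>7u/6\}$ we have $G(Y_u/N)=C(x^1)$, and $\mathrm T(1)$ gives $S(7u/4)\le\frac23S(7u/6)$. The event $\{p>7u/4\}$ thus accounts for at most two thirds of $\mathbb EG(Y_u/N)$. The right-hand side above is therefore at least $g(u)/6$. Since $W_1$ is finite on bounded intervals, the integral of $g$ over this range of $u$ is infinite. ∎

## Appendix C. Proof of Propositions 1 and 2

*Proof of Proposition 1.* For $z\ge0$, the function $G(z)$ lies between two positive multiples of $\min\{z,1\}^r$. In particular,
$$\Lambda(N,1)\le\kappa N^{1-r}\int\mathbb EY_u^r\,dW_1.\tag{8}$$

Put $d_j=q_{j+1}-q_j$. The interval $(q_j,q_{j+1}]$ has $W_1$-measure $2^j$. For $u$ in this interval, $Y_u\ge d_{j+1}$ with probability at least $2^{-j-2}$. Hence
$$\Lambda(N,1)\ge\kappa^{-1}N\sum_{j\ge1}\min\{d_j/N,1\}^r,$$
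so $\Lambda(N,1)<\infty$ implies $\sum_jd_j^r<\infty$.

On the same interval $Y_u\le\sum_{i\ge j}d_i\mathbf 1\{p>q_i\}$. Two applications of Minkowski's inequality give
$$\int\mathbb EY_u^r\,dW_1\le\sum_j\Bigl(\sum_{l\ge0}2^{-l/r}d_{j+l}\Bigr)^r\le(1-2^{-1/r})^{-r}\sum_jd_j^r.$$
Together with (8), this closes the cycle of implications. ∎

*Proof of Proposition 2.* Direct integration gives
$$\int S\,dW=\int_0^1\frac{s\,ds}{(\delta+\beta s)^2}=\frac{\log H-\beta}{\beta^2}.\tag{9}$$
The region $\{S<\delta\}$ contributes $O(1)$ to (9), as does any fixed interval $[0,A]$.

We always have $g\le NC(x^1)S$. If $S(u)\ge\delta$, then $\delta u\le uS(u)\le\mu$, so for $\beta\ge1/2$,
$$g(u)\ge NC(x^1)\,S\bigl(u+2N(c(x^1)+\mu)\bigr).$$
By the long-tail property, this is at least $(1-\varepsilon)NC(x^1)S(u)$ once $u$ exceeds some $A$ that does not depend on $\beta$. Thus $\Lambda\sim NC(x^1)\log H$, and Theorem 2 gives the first claim.

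If $\mu_N>u$, then either one sample exceeds $3u/2$ or two exceed $u/2$, since otherwise the sum is at most $(N+2)u/2\le Nu$. Therefore
$$\mathbb EC(y_{\rm M}(u))\le C(x^1)\bigl(NS(3u/2)+N^2S(u/2)^2\bigr).$$
For lognormal prices put $z=(\log u-\mathbb E\log p)/\sigma$. As $z\to\infty$, Mills' ratio gives $S(\lambda u)/S(u)=O(\lambda^{-z/\sigma})$ for each fixed $\lambda>0$, and $dF/S=O(z)\,dz$. Both terms above are consequently integrable against $dF/S^2$, and (7) shows that $V_{\rm M}$ is bounded. ∎

## Appendix D. Proof of Theorem 3 and Corollary 2

Put $r=a/(a-1)\in(1,2]$ and fix $\eta\in(0,1/2)$. Constants in this appendix may depend on $\eta$. The lower bound on $C$ and Young's inequality give, for $z\ge0$ and $y\in[0,x^1]$,
$$zy\le\eta C(y)+\kappa z^r,\qquad G(z)+C^*(z)=zI(z)\le\kappa z^r.\tag{10}$$
The second inequality follows from the first by taking $y=I(z)$ and using $G(z)\le zI(z)$.

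**Lemma 1.** *Let $\omega(u)=S(u)^{r-1}\mathbb EY_u^r$. Then:*

*(i) $m^r\le\omega$ and $\int\omega\,dW_1<\infty$;*

*(ii) $\int(\delta u)^r\,dW\to0$ as $\beta\to1$;*

*(iii) $\min\{1,NS\}\,g\le\kappa\omega$ and $\mathbb E[C(y_{\rm S});\,n_u\ge2]\le\kappa\omega$.*

*Proof.* We have $\omega=S^r\,\mathbb E[Y_u^r\mid p>u]$, so Jensen's inequality gives $m^r\le\omega\le\kappa S^{r-r/k}$. Since $k>a$, the exponent $r-2-r/k$ exceeds $-1$. This proves (i).

Markov's inequality gives $u\le\kappa S^{-1/k}$. Since $r\le2$,
$$\frac{(\delta u)^r}{(1-\beta F)^2}\le\kappa S^{r-2-r/k},$$
and (ii) follows by dominated convergence.

By (10), $g\le\kappa N^{1-r}\mathbb EY_u^r$. As $\min\{1,NS\}\le(NS)^{r-1}$, the first part of (iii) follows. For the second part, write $Z_i=(p_i-u)_+$. Symmetry and the subadditivity of $z^{r-1}$ give
$$\mathbb E[m_N^r;\,n_u\ge2]=\mathbb E[Z_1m_N^{r-1};\,n_u\ge2]\le N^{1-r}\mathbb E\Bigl[Z_1^r;\,\max_{i\ge2}p_i>u\Bigr]+\mathbb E\Bigl[Z_1\Bigl(\frac1N\sum_{i\ge2}Z_i\Bigr)^{r-1}\Bigr].$$
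By independence and Jensen's inequality, the right-hand side is at most $\omega+m^r\le2\omega$. Finally, $C(y_{\rm S})\le\kappa m_N^r$ by (10). ∎

The next lemma controls samples that are large enough to mislead MPC as well.

**Lemma 2.** *Fix $A\ge u_0$ and $\nu>0$. As $N\to\infty$ and $\beta\to1$,*
$$N\int_{u>A}S(\nu Nu)\,W(du)=o(1+\Lambda).$$

*Proof.* For large $N$, (5) bounds the expression by $\kappa N^{1-k}\int_{u>A}S(2u)\,dW$. If $\delta N>1/4$, then $W$ has mass less than $4N$. The bound is then $O(N^{2-k})$, which vanishes because $k>2$.

Suppose instead that $\delta N\le1/4$ and $\beta\ge1/2$. If $u\ge4Nc(x^1)$ and $p>2u$, then $\beta Y_u/N-\delta u\ge c(x^1)$. Thus $g(u)\ge NC(x^1)S(2u)$, and this range of $u$ contributes $O(N^{-k}\Lambda)$.

The remaining range is covered by $O(\log N)$ intervals $(v,2v]$. On each of these, $\int S(2u)\,dW\le S(2v)W([0,2v])\le1$. Their total contribution is $O(N^{1-k}\log N)$. ∎

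*Proof of Theorem 3.* For $u>\mu$ the integrand of $\Delta$ is $C^*(m)\le\kappa\omega$. On $[0,\mu]$ the integrand is bounded and $W_1$ is finite. Hence $\Delta<\infty$.

Fix $A_0>\max\{\mu,u_0\}$ with $S(A_0)>0$, and fix $\nu>0$ with $(1-\nu)A_0>\mu$. By the law of large numbers,
$$\pi_N:=\mathbb P\bigl(p_2+\dots+p_N\le(1-\nu)NA_0\bigr)\to1.$$
We split the price levels at a point $A\ge A_0$ with $S(A)>0$. The constants multiplying $\omega$ below do not depend on $A$. By Lemma 1(i), we can therefore choose $A$ so that $\kappa\int_{u>A}\omega\,dW_1\le\eta$ for each of them.

*Prices below $A$.* On $[0,A]$ the density $dW/dF$ and the function $\rho_u$ are uniformly bounded. At each $u$, almost surely $y_{\rm S}(u)\to I(m(u))$ and $y_{\rm M}(u)\to y_\infty(u)$. Also $g\le\kappa N^{1-r}$. Bounded convergence yields
$$\int_0^A\mathbb E\rho_u(y_{\rm S})\,dW\to0,\qquad\int_0^Ag\,dW\to0,\qquad\int_0^A\mathbb E\rho_u(y_{\rm M})\,dW\to\Delta_A,\tag{11}$$
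where $\Delta-\eta\le\Delta_A\le\Delta$.

*Upper bound above $A$.* Since $-\delta u\le\phi\le m$, (10) gives, for every $y\in[0,x^1]$,
$$\rho_u(y)\le(1+\eta)C(y)+\kappa(\delta u)^r+\kappa\omega.\tag{12}$$
Lemma 1(iii) gives $\mathbb EC(y_{\rm S})\le g+\kappa\omega$. Combining these bounds with (11) and Lemma 1(ii), eventually
$$R_{\rm S}\le(1+\eta)\Lambda+2\eta.\tag{13}$$

*Lower bound above $A$.* By (10), $\rho_u(y)\ge C(y)-my\ge(1-\eta)C(y)-\kappa\omega$. Hence (6) implies
$$\mathbb E[\rho_u(y_{\rm S})-\rho_u(y_{\rm M})]\ge(1-\eta)\,\mathbb E[C(y_{\rm S});\,\mu_N\le u]-\kappa\omega.$$
Consider the disjoint events on which $u<p_i\le\nu Nu$, while the other samples are each at most $u$ and sum to at most $(1-\nu)NA_0$. On each event $\mu_N\le u$. The condition on the other samples has probability at least $\pi_N-\min\{1,NS\}$. By independence and Lemma 1(iii),
$$\mathbb E[C(y_{\rm S});\,\mu_N\le u]\ge\pi_Ng(u)-NC(x^1)S(\nu Nu)-\kappa\omega(u).$$
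Integrating and applying Lemma 2 and (11), eventually
$$D\ge(1-2\eta)\Lambda-\Delta-2\eta.\tag{14}$$

Since $\rho_u\ge0$, (11) also gives $R_{\rm M}\ge\Delta-2\eta$ eventually. Using $R_{\rm S}=D+R_{\rm M}$ with (13) and (14), we obtain
$$R_{\rm S}\ge(1-2\eta)\Lambda-4\eta,\qquad R_{\rm M}\le\Delta+3\eta\Lambda+4\eta.$$
As $\eta$ is arbitrary, both expansions follow. ∎

*Proof of Corollary 2.* The modified policy has the nonincreasing target $y_{\rm S}(u)\mathbf 1\{n_u\ge2\}$. On $[0,A]$ this converges almost surely to $I(m(u))$, so the first limit in (11) still holds. Above $A$ its expected storage cost is at most $\kappa\omega$ by Lemma 1(iii). By (12) and Lemma 1(ii), its expected regret is eventually at most $2\eta$. ∎

## Appendix E. Proof of Theorem 4 and Corollary 3

We first reduce Definition 3 to a statement about the outlier cost.

**Lemma 3.** *Assume the conditions of Theorem 3, and that $\Lambda(N,1)=\infty$ for every $N\ge2$. Let $N^\star$ be continuous on some interval $[\beta_1,1)$ and tend to infinity. Suppose that whenever $\beta\to1$ and $N/N^\star(\beta)\to\tau\in(0,\infty]$, we have $\liminf\Lambda>\Delta$ if $\tau<1$ and $\limsup\Lambda<\Delta$ if $\tau>1$. Then $N^\star$ is a break-even sample size.*

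*Proof.* Otherwise Definition 3 is violated along a sequence with $\beta\to1$. Pass to a subsequence on which $N/N^\star\to\tau\ne1$ and $N$ is either constant or tends to infinity. Constant $N$ contradicts Theorem 2. If $N\to\infty$ and $\tau>0$, we contradict Theorem 3.

If $N\to\infty$ and $\tau=0$, choose $\beta'\in[\beta_1,\beta]$ with $N^\star(\beta')=2N$. Then $\beta'\to1$, and $\liminf\Lambda(N,\beta)\ge\liminf\Lambda(N,\beta')>\Delta$. This again contradicts Theorem 3. ∎

**Lemma 4.** *Under the conditions of Theorem 4, $\mathrm T(a)$ holds and $\bar m(u)\sim b(u)/(1-\xi)$. Moreover, for some $k>a$,*
$$\int\mathbb EY_u^k\,dW\le\kappa K(\beta)^{k/r}\qquad(1/2\le\beta<1).$$

*Proof.* Choose $\xi'>\xi$ and $k$ with $a<k<1/\xi'$. For large $u$ we have $b(u)\le\xi'u$. Since $(\log S)'=-1/b$, this gives $\mathrm T(a)$. Next,
$$\frac{S(u+tb(u))}{S(u)}=\exp\Bigl(-\int_0^t\frac{b(u)}{b(u+vb(u))}\,dv\Bigr).$$
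As $u\to\infty$ this tends to $(1+\xi t)^{-1/\xi}$, read as $e^{-t}$ if $\xi=0$. For large $u$ it is bounded by $(1+\xi't)^{-1/\xi'}$. Dominated convergence gives the asymptotic formula for $\bar m$, and also
$$\mathbb EY_u^k\le\kappa S(u)\bar m(u)^k.\tag{15}$$
By continuity and positivity on compact intervals, (15) holds for all $u\ge0$.

Let $S(Q)=\delta$. If $u\le Q$ and $F(u)\ge1/2$, then $W([0,u])\ge1/(4S(u))$, so
$$\int\mathbb EY_v^r\,W(dv)\ge W([0,u])\,\mathbb EY_u^r\ge\bar m(u)^r/4.$$
If $F(u)<1/2$, then $\bar m(u)\le2\mu$, while $K(\beta)\ge K(1/2)>0$. Thus $\bar m\le\kappa K^{1/r}$ throughout $[0,Q]$.

By (15) and the inequality $S\bar m^r\le\mathbb EY_u^r$, the interval $[0,Q]$ contributes at most $\kappa K^{k/r-1}K$ to the integral in the lemma. The rest contributes at most $H\,\mathbb EY_Q^k\le\kappa\bar m(Q)^k\le\kappa K^{k/r}$. ∎

*Proof of Theorem 4.* By Lemma 4, Theorem 3 applies, and $\Delta>0$ because $c(0)=0$. If $K(1)<\infty$, then (8) gives $\Lambda\le\kappa N^{1-r}$. Thus $D\to-\Delta$ along every sequence with $N\to\infty$ and $\beta\to1$, which proves (ii).

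Let $K(1)=\infty$. Then $\Lambda(N,1)=\infty$ by Proposition 1, and $K$ is continuous on $(0,1)$ and tends to infinity. We claim that
$$\beta\to1\ \text{ and }\ N^{1-r}K(\beta)\to\theta<\infty\quad\Longrightarrow\quad\Lambda\to\theta.\tag{16}$$

Put $G_0=\gamma^{1-r}/a$. The function $G$ is bounded and satisfies $G(z)\sim G_0z^r$ as $z\downarrow0$. So for every $\eta>0$ there is $\kappa_\eta$ such that
$$|G(z)-G_0z^r|\le\eta G_0z^r+\kappa_\eta z^k\qquad(z\ge0).$$
Apply this to $Z_u=(\beta Y_u/N-\delta u)_+\le Y_u/N$. Lemma 4 gives
$$\Bigl|\Lambda-G_0N\int\mathbb EZ_u^r\,dW\Bigr|\le\eta N^{1-r}K+\kappa\kappa_\eta N^{1-k}K^{k/r}.$$
Since $K=O(N^{r-1})$, the last term is $O(N^{1-k/r})$ and vanishes.

For $w,t\ge0$ and $1<r\le2$, we have $(w-t)_+^r\ge w^r-rt^{r-1}w$. Indeed, the right-hand side is nonpositive if $t\ge w$. Otherwise the inequality follows from convexity and $tw^{r-1}\le t^{r-1}w$. Consequently
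$$\beta^rN^{1-r}K-G_0r\int(\delta u)^{r-1}m\,dW\le G_0N\int\mathbb EZ_u^r\,dW\le N^{1-r}K.$$
The subtracted integral tends to zero by Hölder's inequality and Lemma 1(i)–(ii). Letting $\eta\downarrow0$ proves (16).

Since $(a-1)(r-1)=1$, we have $N^{1-r}K=\Delta(N^\star/N)^{r-1}$. If $N/N^\star\to\tau\in(0,\infty]$, then (16) gives $\Lambda\to\Delta\tau^{1-r}$. Lemma 3 now proves (i). ∎

*Proof of Corollary 3.* Assumption 2 holds with $\xi=0$ in the first three rows, using Mills' ratio for the half-normal and lognormal distributions. It holds with $\xi=1/\alpha$ in the last row. By Lemma 4, $\bar m(u)$ is asymptotic in the four cases to
$$\frac1u,\qquad\frac{u^{1-s}}s,\qquad\frac{\sigma^2u}{\log u},\qquad\frac u{\alpha-1}.$$
Let $U(t)=\int_{\{S\ge1/t\}}F\bar m\,du$. Integration shows that $U(H)$ is respectively asymptotic to
$$\tfrac12\log\log H,\qquad\frac{(\log H)^{2/s-1}}{s(2-s)},\qquad\frac{\sigma^2Q^2}{2\log Q},\qquad\frac{H^{2/\alpha}}{2(\alpha-1)}.$$
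Thus $U$ is regularly varying, with index $\chi=0$ in the first three cases and $\chi=2/\alpha<1$ in the fourth.

By (1) and Tonelli's theorem,
$$K(\beta)=\int_1^\infty\frac{\delta\,U(t)}{(\beta+\delta t)^2}\,dt=\int_\delta^\infty\frac{U(vH)}{(\beta+v)^2}\,dv.$$
For $\chi<\chi'<1$, Potter's bound states that $U(vH)/U(H)\le2v^{\chi'}$ for all $v\ge1$ and large $H$ (Bingham, Goldie, and Teugels 1987, Theorem 1.5.6). For $v\le1$ the ratio is at most $1$. Dominated convergence therefore gives
$$\frac{K(\beta)}{U(H)}\to\int_0^\infty\frac{v^\chi\,dv}{(1+v)^2}=\frac{\pi\chi}{\sin\pi\chi},$$
where the limit is $1$ if $\chi=0$. The result follows from Theorem 4. ∎

## Appendix F. Proof of Proposition 3

Put $c_0=c(0)$. Since $C(x)\ge c_0x$, Theorem 3 applies with $a=2$. We verify the conditions of Lemma 3.

(i) Given $p>u$, the excess $Y_u$ is Exponential$(1)$. Since $G$ vanishes below $c_0$, we have $g\le NC(x^1)e^{-Nc_0}S$. Fix $\eta>0$. If $u\le\log H$ and $\beta$ is close to $1$, then $\delta u\le\eta$, and so
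$$g(u)\ge NG(c_0+\eta)\,e^{-N(c_0+2\eta)/\beta}S(u).$$
By (9) and the remark following it, for $\beta$ close to $1$,
$$\tfrac12NG(c_0+\eta)e^{-N(c_0+2\eta)/\beta}\log H\le\Lambda\le2NC(x^1)e^{-Nc_0}\log H.$$
Hence $\Lambda(N,1)=\infty$. If $Nc_0/\log\log H\to\tau>1$, then $\Lambda\to0$. If $\tau<1$, then taking $\eta$ small shows that $\Lambda\to\infty$.

(ii) Pareto distributions are long tailed, so the proof of Proposition 2 gives $\Lambda(N,1)=\infty$. For all $N$ and $\beta$,
$$\Lambda\le HN\,\mathbb EG(p/N)\le JHN^{1-\alpha}.$$
This handles $\tau=\infty$. Now suppose that $N/N^\star\to\tau\in(0,\infty)$, and fix $\ell>0$. Uniformly for $u\le\ell H^{1/\alpha}$ we have $u/N+\delta u\to0$, so Fatou's lemma gives
$$N^{\alpha-1}g(u)\ge\alpha\int_{1/N}^\infty G(\beta z-u/N-\delta u)\,z^{-\alpha-1}dz\ge J-o(1).$$
This range of $u$ has $W$-measure asymptotic to $H/(1+\ell^{-\alpha})$. Letting $\ell\to\infty$ gives $\Lambda\sim JHN^{1-\alpha}\to\Delta\tau^{1-\alpha}$. ∎

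## Appendix G. Proof of Theorem 5

Put $Q=H^{1/\alpha}$ and $L=\delta Q^2$. Under the substitution $u=Qt$, for $t\ge1/Q$,
$$m(u)=\frac{\delta Q\,t^{1-\alpha}}{\alpha-1},\qquad W(du)=\frac{H\alpha t^{\alpha-1}}{(\beta+t^\alpha)^2}\,dt.$$
We have $\delta Q\to0$, and $C^*(z)\le z_+^2/2$ with equality for $z\le1$. Since $1<\alpha<2$, dominated convergence gives
$$\int C^*(\phi)\,dW\sim B_\alpha L,\qquad\int m^2\,dW=O(L),\qquad\int|\phi|\,dW=O(Q)=o(H).\tag{17}$$

As in Lemma 3, it suffices to determine the sign of $D$ along sequences with $N/Q^2\to\tau\in[0,\infty]$. Constant $N\ge2$ is covered by Theorem 2 and Proposition 2, so let $N\to\infty$. Note that $HN^{1-\alpha}/L=(N/Q^2)^{1-\alpha}$. We show that
$$D/L\to\frac{\tau^{1-\alpha}}{2-\alpha}-B_\alpha\qquad(0<\tau<\infty),\tag{18}$$
and that $D$ is eventually negative if $\tau=\infty$ and eventually positive if $\tau=0$. These statements imply the theorem, since the limit in (18) is decreasing in $\tau$ and vanishes at $\tau=N^\star/Q^2$.

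*Upper bound for $\tau\in(0,\infty]$.* If every sample excess over $u$ is at most $N$, apply (4) with each excess $Y$ replaced by $Y\mathbf 1\{Y\le N\}$. Otherwise use $\rho_u\le\frac12+|\phi|$. Separating the variance and squared bias of the truncated average gives
$$\mathbb E\rho_u(y_{\rm S})\le\frac{\mathbb E\min\{Y_u,N\}^2}{2N}+\frac12\bigl(\mathbb E[Y_u;Y_u>N]\bigr)^2+|\phi|NS(N)\le N^{1-\alpha}\Bigl(\frac1{2-\alpha}+\kappa N^{1-\alpha}+|\phi|\Bigr).$$
By (17), $R_{\rm S}\le(1+o(1))HN^{1-\alpha}/(2-\alpha)$. For each $\varepsilon>0$,
$$R_{\rm M}\ge\mathbb P(\mu_N\le\varepsilon Q)\int_{u>\varepsilon Q}C^*(\phi)\,dW.$$
The probability tends to $1$, and letting $\varepsilon\downarrow0$ gives $\liminf R_{\rm M}/L\ge B_\alpha$. This proves the upper bound in (18) and settles the case $\tau=\infty$.

*Lower bound for $\tau\in(0,\infty)$.* Fix $\varepsilon\in(0,1)$ and take $u\in[\varepsilon Q,Q/\varepsilon]$. Consider the disjoint events on which $p_i\in(\varepsilon N,N/\varepsilon]$, while the other samples are each at most $\varepsilon N$ and sum to at most $2\mu N$. The condition on the other samples has probability tending to $1$.

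On each event, eventually $\mu_N\le1/\varepsilon+2\mu\le u$. Also $y_{\rm S}\ge\min\{p_i/N,1\}-o(1)$ and $\rho_u(y_{\rm S})\ge y_{\rm S}^2/2-o(1)$, uniformly in $u$. Hence
$$\mathbb E[\rho_u(y_{\rm S});\,\mu_N\le u]\ge N^{1-\alpha}\Bigl(\frac\alpha2\int_\varepsilon^{1/\varepsilon}\min\{z,1\}^2z^{-\alpha-1}dz-o(1)\Bigr).$$
As $\varepsilon\downarrow0$, the first term in parentheses tends to $1/(2-\alpha)$, and $\lim_{\beta\to1}W([\varepsilon Q,Q/\varepsilon])/H$ tends to $1$. Together with (6) and (17), this gives the lower bound in (18).

*The case $\tau=0$.* Since $y_{\rm M}\le y_{\rm S}$ and $\phi\le m$, Theorem 1 gives
$$D\ge\frac12\int\mathbb E[y_{\rm S}^2;\,\mu_N\le u]\,dW-\int m\,\mathbb Ey_{\rm S}\,dW.\tag{19}$$
We have $\mathbb Ey_{\rm S}\le\min\{m,NS\}$. The last integral is therefore $O(L)$ by (17). Using $W\le W_1$, it is also at most
$$\kappa\int_1^\infty\min\{u^{1-\alpha},Nu^{-\alpha}\}\,du=O(N^{2-\alpha}).$$

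Put $v=\min\{N,Q\}$. Since $\delta\le S(v)$, we have $W([v,2v])\ge v^\alpha/\kappa$. With probability at least $N^{1-\alpha}/\kappa$, one sample lies in $(8N,9N]$ while the others are each at most $8N$ and sum to at most $2\mu N$. On this event, eventually $y_{\rm S}(u)=1$ and $\mu_N\le u$ throughout $[v,2v]$. Thus (19) yields
$$D\ge\kappa^{-1}\min\{N,HN^{1-\alpha}\}-\kappa\min\{N^{2-\alpha},L\}.$$
Here $N^{2-\alpha}=o(N)$, and $L=o(HN^{1-\alpha})$ because $\tau=0$. Hence $D$ is eventually positive. ∎
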